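# Solution paths of positive volume in quasiconvex programming: a sharp test for the size of the Karush-Kuhn-Tucker set

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the Slater condition, the solutions of a program with upper semicontinuous essentially quasiconvex data are characterized by a Karush-Kuhn-Tucker (KKT) condition in terms of the Greenberg-Pierskalla subdifferential. Suppose that there are $m$ constraints in $n>m$ variables and that the objective is strictly quasiconvex. One then expects almost no point to satisfy this condition, even when the right-hand sides vary.

We show that this expectation is false, and determine how much convexity restores it. For every $n\ge2$ there are $C^\infty$ strictly quasiconvex functions $f,g$ on $\mathbb R^n$ such that the minimizers of $f$ on the sets $\{g\le b\}$ form an arc which fills a prescribed ball up to arbitrarily small volume. For $1\le m<n$, a modulus of convexity $\omega$ for the level sets of the objective forces the KKT set to be Lebesgue null if and only if $\int_0^{1/2}\frac{\log r}{\log\omega(r)}\frac{dr}{r}=\infty$. For a strictly quasiconvex objective and $m<n$, the KKT points that need two or more constraints always form a null set.

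**Keywords** Optimality condition · quasiconvex programming · Greenberg-Pierskalla subdifferential · Pareto set · Nikodym set

## 1 Introduction

We study the family of problems

$$(P_b)\quad\begin{cases}\text{minimize } f(z),\\ \text{subject to } g_i(z)\le b_i,\quad i=1,\dots,m,\end{cases}$$

where $b\in\mathbb R^m$ and $f,g_1,\dots,g_m$ are real-valued, upper semicontinuous (usc) and essentially quasiconvex on $\mathbb R^n$. Building on [2], Suzuki [1] proved that, under the Slater condition, a feasible point $z$ is optimal exactly when

$$0\in\partial^{GP}f(z)+\sum_{i:\,g_i(z)=b_i}\lambda_i\,\partial^{GP}g_i(z)\quad\text{for some }\lambda\in\mathbb R^m_+. \tag{1}$$

Here $\partial^{GP}$ is the Greenberg-Pierskalla subdifferential [3]. The *KKT set* $K(f,g)$ consists of the points that are feasible and satisfy (1) for some $b$ for which the Slater condition holds.

A multiplier rule is useful because it discards candidates. The classical rule consists of $n$ equations in $n+m$ unknowns, so it should leave only a thin set when $m<n$. For $C^2$ strongly convex data, the candidates lie in a $C^1$ image of an $m$-simplex [4]. For convex constraints and a strictly quasiconvex objective, they form a null set by the coarea formula (Remark 1), although a solution path can have infinite length [5]. In the quasiconvex setting, bounded steepest descent curves have finite length [6]. Condition (1), however, is a relation between cones that depends only on level sets, and we know of no result on how many points satisfy it.

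We prove three results.

- For every $n\ge2$, the KKT set of a problem with one constraint and $C^\infty$ strictly quasiconvex data can be an arc of positive $n$-dimensional volume (Theorem 3).
- If $f$ is strictly quasiconvex and $m<n$, then $K(f,g)$ agrees, up to a null set, with the union of the one-constraint sets $K(f,g_i)$ (Theorem 4).
- For $1\le m<n$, one integral test characterizes the moduli of convexity of the objective that force $K(f,g)$ to be null (Theorem 5). For $\omega(r)=\exp(-\log^p(1/r))$, the test holds exactly when $p\le2$.

In particular, the contract curve of two consumers with continuous, strictly monotone, strictly convex preferences can occupy 99% of the Edgeworth box.

Several classical ideas enter the proofs. Arcs of positive area go back to Osgood [7]. Katok's example [8] shows that a set of full measure can meet each leaf of a continuous foliation at most once, so uniqueness of solutions does not by itself permit an appeal to Fubini's theorem. Nikodym [9] and Falconer [10] constructed sets of positive measure in which each point lies on a line, or a hyperplane, missing the rest of the set. We need such hyperplanes to respect a single linear order on the set, and we obtain them from a variant of Perron's tree [11]. The matching logarithmic estimates are analogous to those of Córdoba [12] and Keich [13] for planar Kakeya sets.

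Section 2 gives definitions and two known theorems. Section 3 contains the lemmas, and Section 4 the main results. Section 5 compares them with convex programming and gives consequences and examples.

## 2 Preliminaries

All functions are real-valued. We write $|E|$ for Lebesgue measure in the affine space under discussion. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the points or scales being varied.

A function $g$ is *quasiconvex* if its sublevel sets are convex, and *essentially quasiconvex* if, in addition, every local minimizer is global. It is *strictly quasiconvex* if $g(p)<\max\{g(z),g(q)\}$ whenever $z\ne q$ and $p$ lies strictly between them. Strict quasiconvexity implies essential quasiconvexity. Put

$$U_g(z)=\{q:g(q)<g(z)\},\qquad \partial^{GP}g(z)=\{v:\langle v,q-z\rangle<0\text{ for all }q\in U_g(z)\}.$$

Let $g$ be usc and essentially quasiconvex, and suppose that $z$ does not minimize $g$. Then $U_g(z)$ is nonempty, open and convex, and its closure contains $\{g\le g(z)\}$. Thus $\partial^{GP}g(z)$ is the set of nonzero outer normals to $U_g(z)$ at $z$; compare [1, Lemma 1].

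The *Slater condition* for $b$ says that some point $\bar z$ satisfies $g_i(\bar z)<b_i$ for all $i$.

**Theorem 1** [1, Theorem 5] *Let $f,g_1,\dots,g_m$ be usc and essentially quasiconvex, and let $b$ satisfy the Slater condition. A feasible point solves $(P_b)$ if and only if it satisfies (1).*

**Theorem 2** [14, 3.1.8] *Let $A\subset E\subset\mathbb R^k$ be measurable, let $E$ have density one at each point of $A$, and let $\xi:E\to\mathbb R^k$ be measurable. If*
$$\operatorname*{ap\,lim\,sup}_{y\to a}\frac{\|\xi(y)-\xi(a)\|}{\|y-a\|}<\infty\quad\text{for all }a\in A,$$
*then $A$ is a countable union of measurable sets on which $\xi$ is Lipschitz.*

A *modulus* is a nondecreasing function $\omega$ on $(0,\infty)$ with $0<\omega(r)\le r$. A usc quasiconvex function $f$ *has modulus $\omega$* if, for every bounded set $B$, there is $c>0$ such that

$$\langle v,q-z\rangle\le-c\,\|v\|\,\omega(\|q-z\|) \tag{2}$$

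for all distinct $z,q\in B$ with $f(q)\le f(z)$ and all $v\in\partial^{GP}f(z)$.

This property depends only on the level sets. Since $\partial^{GP}f(z)$ always contains a nonzero vector, it implies strict quasiconvexity. A sufficient condition for (2) is that $U_f(z)$ contain the open ball with centre $(z+q)/2$ and radius $c\,\omega(\|q-z\|)$.

Finally, define

$$I(\omega)=\int_0^{1/2}\frac{\log r}{\log\omega(r)}\,\frac{dr}{r},\qquad \sigma_j=\sup\{s\ge0:\omega(2^{-s})\ge2^{-2^j}\}\quad(j\ge0),$$

with $\sup\emptyset=0$. Then $\sigma_j\le2^j$ and $\sigma_j\to\infty$.

## 3 Important lemmas

After a reformulation of the test, Lemmas 2–5 give upper bounds for the KKT set. Lemmas 6 and 7 provide the example.

**Lemma 1** *$I(\omega)<\infty$ if and only if $\sum_j2^{-j}\sigma_j^2<\infty$.*

*Proof* Put $\Lambda(s)=-\log_2\omega(2^{-s})$. Then

$$I(\omega)=\log2\int_1^\infty\frac{s\,ds}{\Lambda(s)},\qquad \sum_j2^{-j}\sigma_j^2=\int_0^\infty2s\sum_{j:\,\sigma_j>s}2^{-j}\,ds.$$

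For almost every $s\ge1$, the inner sum runs over the $j$ with $2^j\ge\Lambda(s)$. It therefore lies between $1/\Lambda(s)$ and $2/\Lambda(s)$. □

Put $\alpha=1/(n+1)$. Call a compact set $E$ *regular for $g$* if it contains no minimizer of $g$ and has the following property for some $C$. Whenever $z\in E$, $\delta\ge0$, and $v,v'$ are unit vectors,

$$v\in\partial^{GP}g(z),\quad \sup_{q\in U_g(z)}\langle v',q-z\rangle\le\delta\quad\Longrightarrow\quad\|v-v'\|\le C\delta^\alpha.$$

The next lemma is a quantitative relative of Crouzeix's almost everywhere differentiability theorem (see [15]).

**Lemma 2** *Let $g$ be usc and essentially quasiconvex. Up to a null set, the points that do not minimize $g$ are covered by countably many regular sets. On a regular set, $\partial^{GP}g(z)$ contains exactly one unit vector $\nu(z)$, and $\nu$ is $\alpha$-Hölder continuous.*

*Proof* For $t=2^{-j}$, choose a $t$-net $N_t$ of the unit sphere with at most $Ct^{1-n}$ points. For $e\in N_t$, consider the Borel set

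$$B_{t,e}=\{z:g(z+t^ne)>g(z),\ g(z-t^ne)>g(z)\}.$$

By quasiconvexity, it meets each line parallel to $e$ in a set of diameter at most $t^n$. Hence $\bigcup_{e\in N_t}B_{t,e}$ has measure at most $Ct$ in a fixed ball. By the Borel-Cantelli lemma, almost all non-minimizers are covered by countably many compact sets $E$ of non-minimizers, each avoiding all $B_{t,e}$ with $t\le t_E$.

Take $z\in E$ and $v,v',\delta$ as in the definition. Suppose that $t\le t_E$ and $4t<\|v-v'\|$. A net point $e$ within distance $t$ of $(v'-v)/\|v'-v\|$ satisfies $\langle v,e\rangle<0$ and $\langle v',e\rangle>t$. The first inequality gives $g(z-t^ne)>g(z)$. Hence $g(z+t^ne)\le g(z)$, and so $t^{n+1}<\delta$. Taking the largest such $t$ shows that $E$ is regular.

The case $\delta=0$ gives uniqueness. If $z,z'\in E$ and $g(z)\le g(z')$, take $v'=\nu(z')$ and $\delta=\|z-z'\|$ to obtain Hölder continuity. □

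For Lemmas 3 and 4, let $g_0=f$ be usc and strictly quasiconvex, and let $g_1,\dots,g_m$ be usc and essentially quasiconvex. Write $\nu_i$ for the unit normal of $g_i$.

A *piece of order $k$* is a compact set $Z$, together with $k$ constraints, renumbered $g_1,\dots,g_k$, such that:

- $Z$ is regular for each of $g_0,\dots,g_k$;
- for $z\in Z$, the vectors $\nu_1(z),\dots,\nu_k(z)$ are linearly independent, and $-\nu_0(z)$ is a combination of them with positive coefficients.

Under the Slater condition, no active constraint is at its minimum. Also, $f$ has at most one minimizer. Thus (1), Carathéodory's theorem and Lemma 2 show that *$K(f,g)$ is covered, up to a null set, by countably many pieces of orders $1,\dots,m$.*

If $z$ belongs to a piece and $q\ne z$, then

$$g_i(q)>g_i(z)\quad\text{for some }i\in\{0,\dots,k\}. \tag{3}$$

Otherwise $\langle\nu_i(z),q-z\rangle\le0$ for all $i$, with strict inequality for $i=0$ because $f((z+q)/2)<f(z)$. This contradicts the positive dependence of the normals.

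Suppose that a piece $Z$ of order $k<n$ has positive measure. Choose $z^*\in Z$ all of whose neighbourhoods meet $Z$ in positive measure, and let $V$ be the span of the $\nu_i(z^*)$. For small $\gamma>0$, every family $v_0,\dots,v_k$ with $\|v_i-\nu_i(z^*)\|\le\gamma$ has two properties: any $k$ of its projections on $V$ are independent, and

$$\max_i\langle v_i,u\rangle\ge\gamma\|u\|\qquad(u\in V). \tag{4}$$

Fix a unit vector $e\perp V$. By Fubini's theorem, there are an affine space $P$ parallel to $\mathbb Re+V$ and a compact set $S\subset Z\cap P$, of positive measure in $P$ and diameter at most one, on which $\|\nu_i-\nu_i(z^*)\|\le\gamma/2$. We call $S$ a *slice*. Put $x_p=\langle e,p\rangle$. The $k$-dimensional subspaces of $P$ on which $x_p$ is constant are called *columns*.

For $z\in S$, let $\xi(z)\in V$ be the unique vector such that $e+\xi(z)$ is orthogonal to every $\nu_i(z)$. It depends continuously on $z$. Define

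$$L_z(x)=z+(x-x_z)(e+\xi(z)),\qquad d_{i,z}(p)=\operatorname{dist}(p,U_{g_i}(z)),$$

$$\eta_z(r)=\min\Big\{\max_{0\le i\le k}d_{i,z}(p):p\in P,\ x_p=x_z+r\Big\}.$$

Thus $L_z$ is the common tangent line of the level sets, and $\eta_z$ measures the gap between them. The number $d_{i,z}(p)$ is monotone in $g_i(z)$ and continuous in $p$, so these functions are jointly Borel. Moreover,

$$\langle\nu_i(z'),p-z'\rangle\le d_{i,z'}(p)\le d_{i,z}(p)\qquad\text{if }g_i(z)\le g_i(z'). \tag{5}$$

When $r>0$ and $\eta_z(r)>0$, put

$$H_z(r)=\{p\in P:x_p=x_z+r,\ \tfrac12\eta_z(r)\le d_{i,z}(p)\le2\eta_z(r)\text{ for all }i\}.$$

**Lemma 3** *For a slice $S$ there is $r_0\in(0,1]$ such that the following hold for $z,z'\in S$.*

(i) *We have $\gamma\|p-L_z(x_p)\|\le\max_id_{i,z}(p)$ for $p\in P$. The function $\eta_z$ is convex, $0\le\eta_z(r)\le|r|$, and $d_{i,z}(L_z(x_z+r))\le C\eta_z(r)$.*

(ii) *If $f$ has modulus $\omega$, then $\eta_z(r)\ge c\,\omega(r/2)$ for $0<r\le1$.*

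(iii) *If $0<r\le r_0$ and $\eta_z(r)>0$, then $H_z(r)$ contains a $k$-dimensional ball of radius $\eta_z(r)/2$.*

(iv) *If $H_z(r)$ meets $H_{z'}(r')$, then $\eta_{z'}(r')\le4\eta_z(r)$. If also $\eta_z(r+\theta r)\le2\eta_z(r)$ for some $\theta>0$, then*
$$\|z'-L_z(x_{z'})\|\le C\eta_z(r)\Big(1+\frac{r'}{\theta r}\Big).$$

*Proof* (i) The first inequality follows from (4) and (5). It shows that the minimum defining $\eta_z(r)$ is attained, at a point within $\eta_z(r)/\gamma$ of $L_z(x_z+r)$. The other assertions follow because the $d_{i,z}$ are convex, 1-Lipschitz and zero at $z$.

In (ii) and (iii), let $p$ be such a minimizing point. By (i), $\|p-z\|\le Cr$.

(ii) We may assume that $\eta_z(r)<r/2$. For $\eta_z(r)<\eta'<r/2$, choose $q\in U_f(z)$ with $\|q-p\|<\eta'$. Then $\|q-z\|\ge r/2$, so
$$c\,\omega(r/2)\le\langle\nu_0(z),z-q\rangle\le\|L_z(x_p)-q\|\le C\eta'.$$

(iii) If $d_{i,z}(p)>0$, then $d_{i,z}$ is differentiable at $p$. Its gradient is a unit outer normal to $U_{g_i}(z)$ at a point within $Cr$ of $z$. By regularity, this gradient is within $\gamma/2$ of $\nu_i(z)$ when $r_0$ is small.

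If at most $k$ of the numbers $d_{i,z}(p)$ were equal to $\eta_z(r)$, the corresponding gradients would have independent projections on $V$. We could then decrease the maximum within the column. Hence all $k+1$ numbers equal $\eta_z(r)$, and the ball centred at $p$ has the required property.

(iv) Let $p$ be a common point and $\delta=\eta_z(r)$. By (3), some $i$ satisfies $g_i(z)\le g_i(z')$. Then (5) gives $\eta_{z'}(r')/2\le2\delta$.

Put $u=z'-L_z(x_{z'})\in V$. If $g_i(z')<g_i(z)$, then $\langle\nu_i(z),u\rangle<0$. For any other $i$, consider the affine function
$$h(x)=\langle\nu_i(z'),L_z(x)-z'\rangle.$$
By (i), $|h(x_p)|\le\|L_z(x_p)-L_{z'}(x_p)\|\le C\delta$. By (5) and (i), $h(x_p+\theta r)\le C\delta$. The slope of $h$ is therefore at most $C\delta/(\theta r)$, and
$$\langle\nu_i(z'),u\rangle=-h(x_p-r')\le C\delta\big(1+r'/(\theta r)\big).$$
Now apply (4), with $v_i=\nu_i(z)$ in the first case and $v_i=\nu_i(z')$ in the second. □

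The next lemma is the basic estimate. It rests on the fact that gaps of different sizes occupy essentially different regions.

**Lemma 4** *For a slice $S$ there is a summable sequence $a_l\ge0$ such that, for all sufficiently large $\sigma$ and all $D\ge\sigma$,*

$$\big|\{z\in S:\eta_z(2^{-\sigma})\ge2^{-D}\}\big|\le\sum_{\sigma/4\le l\le D}a_l\Big(1+\frac{(Dl)^{k/2}}{\sigma^{k+1}}\Big). \tag{6}$$

*Proof* Let $G_l$ be the union of the sets $H_z(r)$ with $z\in S$, $r\le r_0$ and $2^{-l-1}<\eta_z(r)\le2^{-l}$. It is a projection of a Borel set, hence measurable. By Lemma 3(i), all $G_l$ lie in one bounded subset of $P$. By Lemma 3(iv), each point belongs to at most three of them. Thus $\sum_l|G_l|<\infty$.

Assume that $\sigma\ge4$ and $2^{-\sigma/2}\le r_0$. For $\sigma/4\le l\le D$, put $\theta_l=\sigma/(16\sqrt{Dl})$ and

$$E_l(z)=\{s\in[\sigma/2,\sigma]:2^{-l-1}<\eta_z(2^{-s})\le2^{-l}\}.$$

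This is an interval. Let $E'_l(z)$ consist of those $s\in E_l(z)$ for which $s-2\theta_l\in E_l(z)$. If $r=2^{-s}$ with $s\in E'_l(z)$, then $\eta_z(r+\theta_lr)\le2\eta_z(r)$.

If $z$ belongs to the set on the left of (6), the intervals $E_l(z)$ cover $[\sigma/2,\sigma]$. Consequently,

$$\sum_l|E'_l(z)|\ge\frac\sigma2-2\sum_l\theta_l\ge\frac\sigma4. \tag{7}$$

For $p\in P$, let $W_l(p)$ be the set of $z\in S$ such that $p\in H_z(2^{-s})$ for some $s\in E'_l(z)$. Define

$$F_l(p)=2^{lk}\int_{W_l(p)}\frac{dz}{x_p-x_z}.$$

This function vanishes outside $G_l$. Fubini's theorem and Lemma 3(iii) give

$$\int_PF_l\ge c\int_S|E'_l(z)|\,dz. \tag{8}$$

Suppose that $W_l(p)\neq\emptyset$. Choose $z\in W_l(p)$ for which $r=x_p-x_z$ exceeds half of its supremum over $W_l(p)$. By Lemma 3(iv), the points of $W_l(p)$ in the column $x_p-r'$ lie in a ball of radius $C2^{-l}(1+r'/(\theta_lr))$. Hence

$$F_l(p)\le C\int_{2^{-\sigma}}^{\min\{1,2r\}}\Big(1+\frac{r'}{\theta_lr}\Big)^k\frac{dr'}{r'}\le C(\sigma+\theta_l^{-k}).$$

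Together with (7) and (8), this proves (6) with $a_l=C|G_l|$. □

The next lemma is a local stability statement for the Cauchy functional equation. It uses the doubling argument of Hyers [16] and a majority argument in the spirit of [17].

**Lemma 5** *Let $k\ge2$, $\beta>0$ and $Q_R=[-R,R]^k$. Let $E\subset\mathbb R^k$ be compact with density one at $0$, and let $\xi:E\to\mathbb R^k$ be continuous. Write $y_0=y_1+\dots+y_k$ and $\xi_0=\xi_1+\dots+\xi_k$. Assume that, for small $R$ and $0\le i\le k$,*

$$|\xi_i(y)-\xi_i(y')|\le CR^{1+\beta}\quad\text{whenever }y,y'\in E\cap Q_R\text{ and }y_i=y'_i.$$

*Then $\operatorname{ap\,lim\,sup}_{y\to0}\|\xi(y)-\xi(0)\|/\|y\|<\infty$.*

*Proof* We write $\approx$ for equality up to $O(R^{1+\beta})$. "For most $y$" means outside a set of measure $o(R^k)$, uniformly in the increments $h,u$ below. Let $e_1,\dots,e_k$ be the standard basis.

Fix $|h|\le R$. Let $W$ consist of the $y\in Q_{2R}$ for which $y$, $y+he_1$ and $y+he_2$ lie in $E$. Most points of $Q_{2R}$ belong to $W$. On $W$, put

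$$X(y)=\xi_1(y+he_1)-\xi_1(y),\qquad Y(y)=\xi_2(y+he_2)-\xi_2(y).$$

The hypothesis gives
$$X(y)\approx\xi_0(y+he_1)-\xi_0(y)\approx\xi_0(y+he_2)-\xi_0(y)\approx Y(y).$$
If $y$, $y'$ and $y''=(y_1,y'_2,\dots,y'_k)$ lie in $W$, it follows that $X(y)\approx X(y'')\approx Y(y'')\approx Y(y')$. By Fubini's theorem, we can fix $y'$ so that this holds for most $y$. Thus there is a number $T(R,h)$, bounded independently of $R$ and $h$, such that

$$\xi_1(y+he_1)-\xi_1(y)\approx T(R,h)\quad\text{for most }y\in Q_{2R}.$$

For small $R$, choose $y\in Q_R$ such that this relation holds at $y$ and $y+he_1$, and the relation for $(2R,2h)$ holds at $y$. Then $T(2R,2h)\approx2T(R,h)$, and so

$$\frac{|T(R,h)|}{R}\le\frac{|T(2R,2h)|}{2R}+CR^\beta.$$

Iteration up to a fixed scale gives $|T(R,h)|\le CR$.

The other components of $\xi$ change by $O(R^{1+\beta})$ under the same step, and the argument applies to every coordinate direction. Changing one coordinate at a time, we obtain $\|\xi(y+u)-\xi(y)\|\le CR$ for each $u\in Q_R$ and most $y\in Q_R$.

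By Fubini's theorem again, for each small $R$ there is $y^R\in E\cap Q_R$ with $\|\xi(y)-\xi(y^R)\|\le CR$ for most $y\in Q_R$. Comparing two scales gives $\|\xi(y^R)-\xi(y^{R/2})\|\le CR$. Summation and continuity give $\|\xi(y^R)-\xi(0)\|\le CR$. Hence $\|\xi(y)-\xi(0)\|\le CR$ for most $y\in Q_R$. Applying this on the shells $Q_R\setminus Q_{R/2}$ proves the lemma. □

We now construct an ordered set of Nikodym type. The mechanism is that cutting off the tip of a triangle at relative height $\theta$ costs only the fraction $\theta^2$ of its area.

**Lemma 6** *Let $n\ge2$, let $B\subset\mathbb R^n$ be a ball, $e$ a unit vector, and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $\theta_k\in(0,1/4]$, $k\ge1$, be nonincreasing, with $\sum\theta_k=\infty$ and $\sum\theta_k^2<\delta$. Then there exist*

- *a compact set $S$ with $|B\setminus S|<\varepsilon$,*
- *a continuous injection $\tau:S\to[0,1]$ with nowhere dense image,*
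- *a continuous map $v:S\to\mathbb R^n$ with $\|v-e\|\le\varepsilon$,*

*and constants $c_0,C_0>0$ such that, with $r_k=C_0\prod_{i\le k}(1-\theta_i)$ and $\rho_k=c_0(2n+2)^{-k}$,*

$$\operatorname{sgn}\big(\tau(z')-\tau(z)\big)\,\langle v(z),z'-z\rangle\ge\rho_k\quad\text{if }z,z'\in S,\ \|z'-z\|>r_k. \tag{9}$$

*Proof* Use orthonormal coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $e=(0,1)$. Put $\ell_k=\prod_{i\le k}(1-\theta_i)$, so that $(3/4)^k\le\ell_k\to0$. The multiples of $(n+1)^{-k}$ in $[0,1]$ are called *nodes of generation $k$*.

*Step 1: a moving hyperplane.* We define an affine function $A_u$ on $\mathbb R^{n-1}$ for each node $u$. A *cell* of generation $k$ consists of an interval $[a,a']$ between consecutive nodes of that generation, a simplex $\Delta\subset\mathbb R^{n-1}$, one of its barycentric coordinates $\beta$, and a weight $w>0$, such that
$$A_{a'}-A_a=w\beta.$$
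Its *volume* is $\int_\Delta w\beta=w|\Delta|/n$.

Let $B$ lie in the open ball of radius $M$ about the origin. For the initial cell, take $A_0=-M$, $w_0=4nM$, and a large regular simplex $\Delta_0$ centred at the origin. Then $B$ is contained in
$$T_0=\{(x,y):x\in\Delta_0,\ A_0(x)<y<A_1(x)\}.$$

Consider a cell of generation $k$. Write $\theta=\theta_{k+1}$, and let $\beta_1=\beta,\beta_2,\dots,\beta_n$ be the barycentric coordinates of $\Delta$. The simplex $\Delta'=\{x\in\Delta:\beta(x)\ge\theta\}$ has coordinates $\beta'_1=(\beta-\theta)/(1-\theta)$ and $\beta'_i=\beta_i/(1-\theta)$ for $i\ge2$. We have

$$w\beta=\tfrac w2\beta'_1+\theta w\beta'_2+\dots+\theta w\beta'_n+\tfrac w2\beta'_1.$$

These $n+1$ terms, in this order, define the children of the cell, all with simplex $\Delta'$. Their partial sums define $A_u-A_a$ at the new nodes. The total volume does not increase from one generation to the next.

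A simplex of generation $k$ is homothetic to $\Delta_0$ with ratio $\ell_k$, and its weight is at most $2^{-k}w_0$. Thus $\|\nabla(w\beta)\|\le w_0G(2/3)^k$, where $G$ bounds the gradients of the barycentric coordinates of $\Delta_0$. Also, $\beta$ vanishes somewhere in $\Delta_0$.

For a node $u\in[a,a']$, the difference $A_u-A_a$ is a sum containing, for each $j\ge1$, at most $n+1$ terms $\tilde w\tilde\beta$ from descendants $j$ generations later. Consequently $u\mapsto A_u$ extends continuously to $[0,1]$, and $\|\nabla A_u\|\le2(n+1)w_0G$. We fix $\Delta_0$ so large that this is at most $\varepsilon$. This choice does not depend on $(\theta_k)$.

*Step 2: oscillation above a removed tip.* We claim that, for each cell,

$$|A_u(x)-A_a(x)|\le12(n+1)\theta w\qquad(u\in[a,a'],\ x\in\Delta\setminus\Delta'). \tag{10}$$

A descendant $j$ generations later has barycentric coordinates $(\beta_i-c_i)/q$, where
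$$q=\ell_{k+j}/\ell_k\ge(3/4)^j,\qquad c_i\ge0,\qquad \textstyle\sum_ic_i=1-q\le j\theta.$$
If it is reached using only first and last children, then $\tilde w=2^{-j}w$ and $\tilde\beta=(\beta_1-c_1)/q$. Since $0\le\beta_1(x)<\theta$, we have $|\tilde\beta(x)|\le j\theta(4/3)^j$. For every other descendant, $\tilde w\le2^{1-j}\theta w$ and $|\tilde\beta(x)|\le(4/3)^j$. In both cases $|\tilde w\tilde\beta(x)|\le2j(2/3)^j\theta w$. Summation gives (10).

For every cell, remove from $T_0$ the set
$$\{(x,y):x\in\Delta\setminus\Delta',\ |y-A_a(x)|\le12(n+1)\theta w\}.$$
Since $|\Delta\setminus\Delta'|\le(n-1)\theta|\Delta|$, its measure is at most $24n^3\theta^2$ times the volume of the cell. The total removed measure is at most $24n^3|T_0|\delta$, which we make smaller than $\varepsilon/2$. Remove also the graphs of $A_u$ for all nodes $u$, and call the remainder $S_0$.

*Step 3: the order.* Fix $z=(x,y)\in S_0$, and follow the sign of $A_u(x)-y$ along the nodes of generation $k$. On a cell with $x\in\Delta$, the sign cannot pass from positive to negative, because $w\beta(x)\ge0$. On a cell with $x\notin\Delta$, it cannot change at all. Indeed, $x$ lies in the removed tip of an ancestor, and (10) applies to that ancestor.

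The sign is negative at $0$ and positive at $1$. It therefore changes on exactly one cell of each generation, and the simplex of that cell contains $x$. The intervals of these cells are nested. Let $\tau(z)$ be their common point. By continuity,

$$A_u(x)\le y\quad(u\le\tau(z)),\qquad A_u(x)\ge y\quad(u\ge\tau(z)). \tag{11}$$

In particular $A_{\tau(z)}(x)=y$, so $\tau(z)$ is not a node.

The cell of generation $k$ is locally constant on $S_0$, so $\tau$ is continuous. Two points with the same cell satisfy $\|x-x'\|\le\ell_k\operatorname{diam}\Delta_0$ and $|y-y'|\le\varepsilon\|x-x'\|+2^{-k}w_0$. Their distance is thus at most $r_k=C_0\ell_k$ for a suitable $C_0$. Hence $\tau$ is injective.

*Step 4: a margin.* For every $k\ge1$ and every node $u$ of generation $k$, remove the points within vertical distance $\rho_k$ of the graphs of $\max_{s\le u}A_s$ and $\min_{s\ge u}A_s$. This removes measure at most $8c_0|\Delta_0|$. For small $c_0$, the remainder contains a compact set $S$ with $|B\setminus S|<\varepsilon$. The compact set $\tau(S)$ contains no node and is therefore nowhere dense.

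Put $v(z)=(-\nabla A_{\tau(z)},1)$, so that $\langle v(z),z'-z\rangle=y'-A_{\tau(z)}(x')$. If $\|z'-z\|>r_k$, a node $u$ of generation $k$ separates $\tau(z)$ and $\tau(z')$. When $\tau(z)<u<\tau(z')$, (11) and the last removal give
$$y'\ge\max_{s\le u}A_s(x')+\rho_k\ge A_{\tau(z)}(x')+\rho_k.$$
The opposite case is symmetric. This proves (9). □

The last lemma realizes ordered normals as Greenberg-Pierskalla subgradients. It starts from a maximum formula modelled on that of Afriat [18].

**Lemma 7** *Let $S\subset\mathbb R^n$ be nonempty and compact, $v:S\to\mathbb R^n$ continuous, and $\tau:S\to[0,1]$ a continuous injection with nowhere dense image. Let $\psi\ge0$ be convex, with Lipschitz gradient, superlinear growth, $\psi(0)=0$, and*

$$\frac{\psi(p)+\psi(q)}2-\psi\Big(\frac{p+q}2\Big)\ge c\,\omega(\|p-q\|)\qquad(p\ne q). \tag{12}$$

*Put $\Psi_z(p)=\langle v(z),p-z\rangle+\psi(p-z)$. Assume that $\Psi_z(z')<0$ whenever $\tau(z')<\tau(z)$.*

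*Then there is a $C^\infty$ quasiconvex function $f$ with modulus $\omega$ such that $v(z)\in\partial^{GP}f(z)$ for all $z\in S$, and every set $\{f\le f(p)\}$ is compact.*

*Proof* Define
$$\mu(s)=\max\big(\{-1\}\cup\{\Psi_z(z'):\tau(z')-\tau(z)\le s\}\big).$$
By compactness, $\mu$ is nondecreasing and right-continuous, is negative for $s<0$, and vanishes at $0$. Put

$$\chi(s)=\int_s^0\mu\quad(s\le0),\qquad \chi(s)=s+\frac1s\int_s^{2s}\mu\quad(s>0).$$

Then $\chi$ is an increasing homeomorphism of $\mathbb R$, $\chi(0)=0$, and $\chi\ge\mu$ on $[-1,1]$. Set

$$F(t,p)=\max_{z\in S}\big[\Psi_z(p)-\chi(t-\tau(z))\big].$$

This function is continuous, tends to $\mp\infty$ as $t\to\pm\infty$, and satisfies $\inf_p(F(t,p)-F(t',p))>0$ for $t<t'$. For $z\in S$,

$$F(\tau(z),z)=0,\qquad F(\tau(z),p)\ge\langle v(z),p-z\rangle. \tag{13}$$

Each $F(t,\cdot)$ satisfies (12), and $F(t,\cdot)-\psi$ is Lipschitz with a constant independent of $t$. Both properties survive mollification and convex combinations.

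In each component of $\mathbb R\setminus\tau(S)$, choose an increasing sequence $(t_j)_{j\in\mathbb Z}$ tending to its two ends. Symmetric mollifications of $F(t_j,\cdot)$ converge to it uniformly from above. Using kernels supported in the unit ball, choose mollifications $F_j$ with
$$F(t_j,\cdot)\le F_j<F(t_{j-1},\cdot).$$
Define $\tilde F(t,\cdot)=F(t,\cdot)$ for $t\in\tau(S)$ and $\tilde F(t_j,\cdot)=F_j$, and interpolate affinely between consecutive $t_j$. For each $p$, the function $\tilde F(\cdot,p)$ is a decreasing homeomorphism of $\mathbb R$. Let $f_0(p)$ be its zero.

We have $\{f_0\le t\}=\{\tilde F(t,\cdot)\le0\}$, and likewise for strict inequalities. Hence $f_0$ is continuous and has compact convex sublevel sets. By (12) and the Lipschitz bound, it satisfies the ball condition following (2), so it has modulus $\omega$. By (13), $f_0(z)=\tau(z)$ and $v(z)\in\partial^{GP}f_0(z)$ for $z\in S$.

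Let $N$ be the union of $\tau(S)$ and all the sequences $(t_j)$. It is closed and nowhere dense. On $\{t_j<f_0<t_{j+1}\}$,
$$f_0=t_j+(t_{j+1}-t_j)\frac{F_j}{F_j-F_{j+1}},$$
so $f_0$ is smooth wherever its value lies outside $N$.

Choose smooth nondecreasing functions $\varphi_i$ whose derivatives have compact support in $\mathbb R\setminus N$, with $\bigcup_i\{\varphi_i'>0\}=\mathbb R\setminus N$. Each $\varphi_i\circ f_0$ is smooth and is constant outside a compact set. For sufficiently small $\varepsilon_i>0$, the function $\varphi=\sum\varepsilon_i\varphi_i$ is strictly increasing and $f=\varphi\circ f_0$ is $C^\infty$. Since $f$ and $f_0$ have the same level sets in the same order, $f$ has all the required properties. □

## 4 Main results

We begin with the existence of solution paths of positive volume.

**Theorem 3** *Let $n\ge2$, let $\omega$ be a modulus with $I(\omega)<\infty$, let $B\subset\mathbb R^n$ be a ball, and let $0<\varepsilon<|B|$. There are $C^\infty$ strictly quasiconvex functions $f,g$ on $\mathbb R^n$, both with modulus $\omega$, such that:*

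(i) *for every $b\ge\min g$, the problem of minimizing $f$ subject to $g\le b$ has a unique solution $z(b)$;*

(ii) *$z(\cdot)$ is continuous, is injective on an interval $[\min g,b^*]$, and is constant on $[b^*,\infty)$;*

(iii) *$|B\setminus K(f,g)|<\varepsilon$, where $K(f,g)=\{z(b):b>\min g\}$.*

*Proof* Choose $j_0$ with $2^{2^{j_0}}\ge(8n+8)^2$. Put

$$h_j=2^{-j}(\sigma_{j+j_0}+j),\qquad \bar\theta_k=\sup\{h_j:2^j\ge k\}.$$

By Lemma 1, $\sum_k\bar\theta_k^2\le\sum_j2^jh_j^2<\infty$. Let $\theta_k=\min\{\bar\theta_k,\theta_*\}$, where $0<\theta_*\le1/4$ is so small that $\sum\theta_k^2$ is less than the number $\delta$ in Lemma 6. The truncation changes only finitely many terms, so
$$\sum_{k\le2^j}\theta_k\ge\sigma_{j+j_0}+j-C.$$
Lemma 6 provides $S,\tau,v$, with

$$r_{2^j}\le C\,2^{-j-\sigma_{j+j_0}}. \tag{14}$$

For small $\kappa>0$, define
$$\psi(p)=\kappa\sum_{k\ge1}\rho_k\big(\max\{\|p\|-r_k,0\}\big)^2.$$
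This function is convex, has Lipschitz gradient, and grows quadratically. For distinct $z,z'\in S$, let $k$ be the least index with $r_k<\|z'-z\|$. For sufficiently small $\kappa$,

$$\psi(z'-z)\le2\kappa\rho_k(\operatorname{diam}S)^2<\rho_k. \tag{15}$$

We check (12). Outside the ball of radius $2r_k$, the Hessian of the $k$-th term of $\psi$ is at least $\kappa\rho_k$ times the identity. A segment of length $r\ge16r_k$ meets this ball in length at most $r/4$. If $h$ is the restriction of $\psi$ to the segment, parametrized by arc length, the left side of (12) equals

$$\frac12\int_0^r\min\{s,r-s\}\,h''(s)\,ds\ge\frac{\kappa\rho_kr^2}{16}\ge c\,(8n+8)^{-k}. \tag{16}$$

For small $r$, choose $j$ with $16r_{2^{j+1}}\le r<16r_{2^j}$. By (14), $r<2^{-\sigma_{j+j_0}}$, and therefore
$$\omega(r)<2^{-2^{j+j_0}}\le(8n+8)^{-2^{j+1}}.$$
Thus (16) with $k=2^{j+1}$ gives (12) for small $r$. For $r$ bounded away from zero, use the first inequality in (16) with a fixed $k$, together with $\omega(r)\le r$.

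By (9) and (15), Lemma 7 applies both to $(\tau,v)$ and to $(1-\tau,-v)$. It yields $f$ and $g$ such that

$$0=v(z)-v(z)\in\partial^{GP}f(z)+\partial^{GP}g(z)\qquad(z\in S).$$

Every $z\in S$ other than the minimizer of $g$ therefore lies in $K(f,g)$, with $b=g(z)$. Compactness and strict quasiconvexity give (i), and (iii) follows with Theorem 1.

Let $b^*$ be the value of $g$ at the minimizer of $f$. For $b\ge b^*$, that minimizer is the solution. For $b\le b^*$, essential quasiconvexity of $f$ gives $g(z(b))=b$, so $z(\cdot)$ is injective there.

It remains to prove continuity. The points $z(b)$ lie in the compact set $\{f\le f(z(\min g))\}$. Suppose that $b_j\to b$ and $z(b_j)\to z'$. Then $z'$ is feasible for $b$. If $b=\min g$, the feasible set is a single point. Otherwise $z(b)$ is a limit of points $q$ with $g(q)<b$. Each such $q$ is feasible for all large $j$, so $f(z')\le f(q)$. In both cases $z'=z(b)$. □

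The next theorem shows that, for $m<n$, positive volume can arise only from a single constraint. No modulus is assumed.

**Theorem 4** *Let $1\le m<n$. Let $f$ be usc and strictly quasiconvex, and let $g_1,\dots,g_m$ be usc and essentially quasiconvex on $\mathbb R^n$. Then $K(f,g)$ and $\bigcup_{i=1}^mK(f,g_i)$ differ by a null set.*

*Proof* Taking the other right-hand sides large shows that $K(f,g_i)\subset K(f,g)$. A piece of order one lies in some $K(f,g_i)$. It therefore suffices to show that pieces of order $2\le k<n$ are null. Suppose that one is not, and take a slice $S$.

Put $N=2n+4$. Apply Lemma 4 with $\sigma=2^j$ and $D=2N\sigma$. The factor in parentheses in (6) is bounded, and each $l$ occurs for boundedly many $j$. The right sides are therefore summable in $j$. By the Borel-Cantelli lemma and monotonicity, almost every $z\in S$ satisfies $\eta_z(r)\le r^N$ for all small $r>0$. Replacing $e$ by $-e$ treats negative $r$. After passing to a compact subset of positive measure, we may assume that

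$$\eta_z(r)\le C|r|^N\qquad(z\in S,\ |r|\le1).$$

Let $z,z'\in S$ lie in the same column, with $g_i(z)\le g_i(z')$. Apply (5) and Lemma 3(i) at the two points $L_z(x_z\pm r)$. This gives

$$r\,|\langle\nu_i(z'),\xi(z)-\xi(z')\rangle|\le|\langle\nu_i(z'),z-z'\rangle|+Cr^N\qquad(0<r\le1).$$

Optimize in $r$, and interchange the two points when necessary. For each $i$, we obtain a vector $v_i\in\{\nu_i(z),\nu_i(z')\}$ with

$$|\langle v_i,\xi(z)-\xi(z')\rangle|\le C|\langle v_i,z-z'\rangle|^{1-1/N}. \tag{17}$$

In particular, (4) gives $\|\xi(z)-\xi(z')\|\le C\|z-z'\|^{1-1/N}$ within each column.

Let $S_x$ be the intersection of $S$ with a column, and let $\bar z$ be a density point of $S_x$. Suppose that $z,z'\in S_x$ are within distance $R\le1$ of $\bar z$ and that $\langle\nu_i(\bar z),z-z'\rangle=0$. By Lemma 2, $\|v_i-\nu_i(\bar z)\|\le CR^\alpha$. Hence (17) gives

$$|\langle\nu_i(\bar z),\xi(z)-\xi(z')\rangle|\le CR^{(1+\alpha)(1-1/N)}+CR^{\alpha+1-1/N}\le CR^{1+\alpha/2}.$$

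Write $-\nu_0(\bar z)=\sum_{i=1}^k\mu_i\nu_i(\bar z)$. Use the forms $\mu_i\langle\nu_i(\bar z),\cdot\rangle$ as coordinates on $V$, both for $z-\bar z$ and for $\xi$. The last estimate is then the hypothesis of Lemma 5. By that lemma and Theorem 2, every $S_x$ of positive measure contains a compact set $E_x$ of positive measure on which $\xi$ is Lipschitz, say with constant $M_x$.

Consider the map $\Phi_r(z)=z+r(e+\xi(z))$, which sends columns to columns. For small $r>0$,
$$|\Phi_r(S_x)|\ge(1-rM_x)^k|E_x|.$$
Fubini's theorem and Fatou's lemma now give $\liminf_{r\downarrow0}|\Phi_r(S)|>0$.

On the other hand, $\Phi_r(z)-z$ is orthogonal to every $\nu_i(z)$, so $g_i(\Phi_r(z))\ge g_i(z)$ for $i=0,\dots,k$. If $\Phi_r(z)$ belonged to $S$, this would contradict (3). Thus $\Phi_r(S)$ is disjoint from the compact set $S$ and lies within distance $Cr$ of it. Its measure tends to zero, a contradiction. □

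We can now give the necessary and sufficient condition.

**Theorem 5** *Let $1\le m<n$ and let $\omega$ be a modulus. The following three conditions are equivalent.*

(i) $\displaystyle\int_0^{1/2}\frac{\log r}{\log\omega(r)}\,\frac{dr}{r}=\infty$.

(ii) *$K(f,g)$ is null whenever $f$ is usc and quasiconvex with modulus $\omega$, and $g_1,\dots,g_m$ are usc and essentially quasiconvex on $\mathbb R^n$.*

(iii) *$K(f,g)$ is null whenever $f,g_1,\dots,g_m$ are $C^\infty$ quasiconvex functions on $\mathbb R^n$, all with modulus $\omega$.*

*Proof* Clearly (ii) implies (iii). If (i) fails, then Theorem 3, with its constraint repeated $m$ times, shows that (iii) fails.

Suppose that (ii) fails. By the proof of Theorem 4, some piece of order one has positive measure. Take a slice $S$. For large $j$, put $\sigma=\sigma_j-2$ and $D=2^{j+1}$. By Lemma 3(ii), every $z\in S$ satisfies

$$\eta_z(2^{-\sigma})\ge c\,\omega(2^{1-\sigma_j})\ge c\,2^{-2^j}\ge2^{-D}.$$

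Lemma 4 with $k=1$ gives

$$|S|\le\sum_{l\ge\sigma/4}a_l+\frac1{\sigma^2}\sum_{l\le D}a_l\sqrt{Dl}.$$

The first sum tends to zero. Hence, for large $j$,

$$2^{-j}\sigma_j^2\le C\sum_{l\le2^{j+1}}a_l\sqrt{l\,2^{-j}}.$$

The sum of the right sides over $j$ is at most $C\sum_la_l<\infty$. By Lemma 1, (i) fails. □

## 5 Discussion

We first state a consequence for exchange economies. We then compare the results with convex programming and give two examples.

**Corollary 1** *Let $n\ge2$ and $\varepsilon>0$. There are two $C^\infty$ strictly quasiconcave utility functions on $[0,1]^n$, strictly increasing in each coordinate, such that the Pareto optimal allocations $(z,\mathbf 1-z)$ form a set of volume greater than $1-\varepsilon$ in $[0,1]^n$.*

*Proof* In the proof of Theorem 3, take $B\supset[0,1]^n$, $e=n^{-1/2}\mathbf 1$, and $\varepsilon<n^{-1/2}/2$. For small $\kappa$, the partial derivatives of the functions $\Psi_z$ used for $f$ have a common positive lower bound within distance one of the box. The resulting bound on difference quotients in the box survives the maxima, mollifications and convex combinations in Lemma 7. Hence $f$ is strictly increasing in each coordinate on the box. Similarly, $g$ is strictly decreasing.

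Put $u_1(z)=-g(z)$ and $u_2(w)=-f(\mathbf 1-w)$. Each $z\in K(f,g)\cap[0,1]^n$ is the unique minimizer of $f$ on $\{g\le g(z)\}$, and is therefore Pareto optimal. □

**Remark 1** Let $f$ be usc and strictly quasiconvex, let the $g_i$ be convex, and let $m<n$. Then $K(f,g)$ is null by a standard argument. On a piece $Z$, the locally Lipschitz map $(g_1,\dots,g_k)$ is injective by (3). Its derivative has rank $k<n$ almost everywhere on $Z$, because $\nabla g_i$ is a positive multiple of $\nu_i$. The coarea formula [14, 3.2.11] gives $|Z|=0$.

The arc in Theorem 3 is therefore not contained in the KKT set of any such program. In this sense, the difference between quasiconvex and convex constraints is visible in the set of solutions itself.

**Remark 2** Both $f$ and $g$ are injective on the arc in Theorem 3. By the coarea formula, their gradients vanish almost everywhere on it, and the same applies to the utilities in Corollary 1. The gradient form of the KKT condition gives no information at these points, whereas (1) certifies their optimality. In [1, Example 1], a constraint gradient vanishes at one optimal point. Theorem 3 shows that such degeneracy can occur on a positive-volume set of unique solutions.

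**Remark 3** The restriction $m<n$ is necessary. For $f(z)=\|z\|^2$ and $g_i(z)=z_i$, $i=1,\dots,n$, the KKT set is an orthant. Without strict quasiconvexity, large KKT sets occur for a trivial reason: for $f(z)=z_1$ and $g(z)=-z_1$, every point is a KKT point.

**Example 1** Every modulus $\omega(r)=\min\{r,r^q\}$ with $q\ge1$ has $I(\omega)=\infty$. In particular, let $f$ be locally Hölder continuous with exponent $a\in(0,1]$ and strongly quasiconvex, so that
$$f\Big(\frac{z+z'}2\Big)\le\max\{f(z),f(z')\}-c\|z-z'\|^2.$$
The ball condition following (2) holds with $q=2/a$. By Theorem 5, the KKT set is null for any $m<n$ usc essentially quasiconvex constraints, with no differentiability assumption.

**Example 2** Let $\omega(r)=\exp(-\log^p(1/r))$ for small $r$, where $p\ge1$. The substitution $s=\log(1/r)$ reduces the test to the divergence of $\int^\infty s^{1-p}\,ds$. For all $1\le m<n$, this modulus therefore forces a null KKT set when $p\le2$. For every $p>2$, it permits a solution arc of positive $n$-dimensional volume.
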